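\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\def\ER{Erd\H{o}s--R\'enyi\ }
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{conjecture}[thm]{Conjecture}
\newtheorem{question}[thm]{Question}
\numberwithin{equation}{section}

\title{Computational Lower Bounds for Correlated Block Models\\ throughout the Subcritical Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
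We study two correlated stochastic block models with $k$ communities, average degree $d$ and correlation $s$. We prove, without any conjecture, that the low-degree threshold for telling them apart from two independent block models is Otter's threshold $s=\sqrt\alpha$ throughout the subcritical phase. This phase includes small degrees, the Kesten--Stigum (KS) line itself, and up to $n^{1-\delta}$ communities, with the modified KS condition in place of the usual one beyond $\sqrt n$ communities. For bounded $d$ the lower bound holds up to degree $n^{\Omega(1)}$. Assuming the low-degree conjecture, we also show that in this phase efficient algorithms match only $O(n^\gamma)$ vertices correctly when $s<\alpha^{1-\gamma}$ and $0\le\gamma\le\frac12$. These results strengthen all three parts of the main theorem of Li \cite{Li25}. In the opposite direction, with polynomially many communities and polylogarithmic degree, both problems are easy at every constant $s$ on the other side of the phase boundary.

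The main ingredient is a bound on the conditional low-degree advantage against a block model null. It is obtained by counting dimensions rather than by computing conditional moments.
\end{abstract}

\tableofcontents

\section{Introduction}

In graph matching one is given two graphs and looks for the vertex correspondence that makes them most alike. The average-case theory of this problem centers on models in which both graphs are noisy copies of one random parent. We consider parents with community structure.

\begin{defn}[Stochastic block model]
Let $k\ge1$, $\lambda>0$ and $\epsilon\in[0,1)$. Give the vertices of $[n]$ independent uniform labels $\sigma_v\in[k]$, and put
\[
\omega_{uv}=k\mathbf 1_{\{\sigma_u=\sigma_v\}}-1,\qquad W_{uv}=1+\epsilon\omega_{uv}.
\]
Given the labels, include each edge $e$ independently with probability $\lambda W_e/n$, assumed to be at most $1$. The law of the resulting graph is denoted by $\mathcal S(n,\frac\lambda n;k,\epsilon)$, or by $\mu_\lambda$ for short.
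\end{defn}

\begin{defn}[Correlated stochastic block model]\label{def-model}
An $s$-subsample of a graph keeps each edge independently with probability $s$. Let $A$ and $B^\circ$ be conditionally independent $s$-subsamples of $G\sim\mu_\lambda$, and let $B=\pi_*(B^\circ)$ for an independent uniform permutation $\pi_*$. We write $\Pb$ for the law of $(A,B)$ and set
\[
d=\lambda s,\qquad q=d/n,\qquad \Qb=\mu_d\otimes\mu_d .
\]
\end{defn}

Taking $k=1$ and $\epsilon=0$ gives the correlated \ER model $\mathcal G(n,q;\rho)$ with $\rho=(s-q)/(1-q)$. The \emph{detection} problem is to test $\Pb$ against $\Qb$, and the \emph{matching} problem is to estimate $\pi_*$. In sparse graphs both are tied to Otter's tree-counting constant $\alpha\approx0.338$ \cite{Otter48}.
\begin{itemize}
\item For \ER graphs, tree statistics solve detection when $\rho>\sqrt\alpha$ \cite{MWXY24}, and they solve matching if the degree is also large enough \cite{MWXY23,GMS24}. For $\rho<\sqrt\alpha$, Ding, Du and Li \cite{DDL23} proved hardness of detection for polynomials of degree $\exp(o(\frac{\log n}{\log d}\wedge\sqrt{\log n}))$.
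\item For block models with $k,\lambda=O(1)$, $d\epsilon^2<1$ and $s<\sqrt\alpha$, Chen, Ding, Gong and Li \cite{CDGL24} proved a lower bound at degree $n^{o(1)}$. Their null is a pair of \ER graphs, and they condition on an event of constant probability.
\item Assuming the low-degree conjecture, Li \cite[Theorem~1.6]{Li25} deduced that in these two regimes efficient algorithms cannot match a positive fraction of the vertices. For block models this excludes success with probability $1-o(1)$. Li also deduced that $\Pb$ and $\Qb$ cannot be strongly distinguished efficiently, provided that $d$ is a sufficiently large constant.
\end{itemize}

The block model results all pass through an \ER null. This route is closed when $k\to\infty$ with $d$ and $\epsilon>0$ fixed, because a single block model is then easy to tell from an \ER graph \cite{CMSW25}. The following questions remain.

\begin{question}
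\begin{enumerate}
\item[(1)] For which $(d,k,\epsilon)$ is $\sqrt\alpha$ the threshold for testing $\Pb$ against $\Qb$? Can low-degree hardness of this problem be proved without a conjecture?
\item[(2)] How many vertices of two correlated block models can be matched efficiently below that threshold?
\end{enumerate}
\end{question}

Our answers use the following condition. All parameters may depend on $n$, except for a fixed $\delta\in(0,0.1)$.

\begin{defn}[Subcritical phase]\label{def-sub}
The triple $(d,k,\epsilon)$ is \emph{$\delta$-subcritical} if there is $a\in[1,2]$ with
\[
d\epsilon^a\le1\qquad\text{and}\qquad k^a\le n^{1-\delta}.
\]
\end{defn}

For $k\le n^{(1-\delta)/2}$ this is exactly the KS condition $d\epsilon^2\le1$, equality included. For $k=n^\chi$ with $\chi>\frac12$, letting $\delta\downarrow0$ gives the modified KS condition $d\epsilon^{1/\chi}<1$ of Chin, Mossel, Sohn and Wein \cite{CMSW25}. \ER graphs are always subcritical.

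\begin{thm}[Informal]\label{thm-informal}
In Items (1)--(3), let $(d,k,\epsilon)$ be $\delta$-subcritical and let $D=n^{c/\log(d+3)}$, where $c=c(\delta)>0$.
\begin{enumerate}
\item[(1)] If $s<\sqrt\alpha$, no polynomial of degree at most $D$ strongly separates $\Pb$ and $\Qb$. If $s>\sqrt\alpha$ and $|\log d|=o(\log n)$, any degree tending to infinity suffices.
\item[(2)] Assume the low-degree conjecture and $D=(\log n)^{\omega(1)}$. If $s<\sqrt\alpha$, no algorithm running in time $\exp(\sqrt D)$ strongly distinguishes $\Pb$ from $\Qb$.
\item[(3)] Under the same two assumptions, if $s<\alpha^{1-\gamma}$ with $\gamma\in[0,\frac12]$, every such algorithm matches $O(n^\gamma)$ vertices correctly in expectation.
\item[(4)] Let $k=n^\chi$, $\epsilon=d^{-b}$ and $d=(\log n)^K$, with $b,\chi\in(0,1)$ and $K$ large. The model is subcritical if $b>\max\{\frac12,\chi\}$. If $b<\max\{\frac12,\chi\}$, strong detection and exact matching are possible in polynomial time for every constant $s>0$.
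\end{enumerate}
\end{thm}

\begin{remark}
Items (1) and (2) remove the large-degree hypothesis from \cite[Theorem~1.6(3)]{Li25}, and extend it to the KS line and to growing $k$ and $d$. Item (1) is unconditional. Item (3) extends \cite[Theorem~1.6(1),(2)]{Li25} to the same range and lowers the number of correct matches from $o(n)$ to at most $O(\sqrt n)$. In particular, a positive fraction is recovered with probability only $O(n^{-1/2})$. For bounded $d$, the running time ruled out grows from $\exp(n^{o(1)})$ to $\exp(n^{\Omega(1)})$.
\end{remark}

\begin{remark}
Item (4) shows that the exponents in Definition~\ref{def-sub} cannot be improved. For $\frac12<b<\chi$ it breaks Otter's threshold even though both graphs are far below the usual KS threshold. A random guess makes one correct match on average, so Item (3) has the right order at $\gamma=0$. We do not claim that it does for $\gamma>0$. We also do not treat the supercritical phase at bounded degree, for which see \cite{CDGL25}.
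\end{remark}

\subsection{Key challenges and innovations}

There are three obstacles.
\begin{enumerate}
\item[(1)] \emph{The null is not a product measure over edges.} We normalize each signed subgraph indicator by a Potts partition function. Interpolating between three elementary bounds then shows that these polynomials are almost orthonormal in the whole subcritical phase.
\item[(2)] \emph{Rare dense subgraphs make the low-degree advantage diverge.} As in \cite{DDL23,CDGL24} we condition them away, but we never compute a conditional moment. The advantage is bounded by the Hilbert--Schmidt norm of $f\mapsto\E[f(A)\mid B]$ on symmetric polynomials. At level $m$ this operator has norm about $s^m$. On a subspace of codimension about $\alpha^{-m}$ it is far smaller, because the polynomials in that subspace vanish on typical graphs. This leads to the series $\sum_m s^{2m}\alpha^{-m}$.
\item[(3)] \emph{Algorithmic contiguity is qualitative.} We derive a quantitative form of it, which gives the bound $O(\sqrt n)$. To go lower, we split the noise between $A$ and $B$ into two stages and bound each stage separately.
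\end{enumerate}

\subsection{Comparison to related work}

Algorithmic contiguity, and its use with the event $\pi_*(1)=1$, are due to Li \cite{Li25}. The sequel \cite{Li26} allows a growing advantage, for tests of constant power. We need tests of polynomially small power. Inequalities like our Theorem~\ref{thm-contiguity} are taken as hypotheses in \cite{MW23,DHSS25}. Our derivation uses many diluted samples, a device that also appears in \cite{BBHLS21}.

Almost orthonormal bases, and the idea of centering each connected component, come from Carpentier, Giancola, Giraud and Verzelen \cite{CGGV25}. They were applied to many communities in \cite{CGV25}. We need a version that loses nothing in the threshold and that also controls two coupled graphs. Sharp low-degree bounds for recovery in one block model appear in \cite{SW25,CMSW25}, and other planted-versus-planted problems are studied in \cite{RSWY23,SGSW26}.

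The log-convexity step in Section~\ref{sec-reduction} is borrowed from the hashing lower bound of O'Donnell, Wu and Zhou \cite{OWZ14}. Our upper bounds use the tree statistic of \cite{MWXY24} and path counts in the style of \cite{HS17,CMSW25}.

\subsection{Notation}

We identify a graph $S$ without isolated vertices with its edge set. We write $|S|$ and $v(S)$ for its numbers of edges and vertices. Its cycle rank $z(S)$ is $|S|-v(S)$ plus the number of components. A \emph{thread} of $S$ is a path $v_0v_1\cdots v_\ell$ in $S$, with $\ell\ge1$ and $v_0=v_\ell$ allowed, whose interior vertices $v_1,\dots,v_{\ell-1}$ have degree $2$ in $S$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathrm F}$ are the Frobenius inner product and norm. Logarithms are natural, and $n$ is always sufficiently large.

\subsection{Organization of this paper}

Section~\ref{sec-framework} develops quantitative contiguity. Section~\ref{sec-recovery} proves the main low-degree estimate and Item (3) of Theorem~\ref{thm-informal} (see Theorem~\ref{thm-recovery}). Section~\ref{sec-detection} proves Items (1), (2) and (4) (see Theorems~\ref{thm-detection} and~\ref{thm-easy}). The combinatorial proofs are in the appendix.

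\section{Low-degree framework and quantitative contiguity}\label{sec-framework}

In this section $\Pb$ and $\Qb$ are arbitrary laws on $\{0,1\}^N$ with $N=n^{O(1)}$. Following \cite{Hopkins18}, define
\[
\Adv_{\le D}(\Pb,\Qb)=\sup_{\deg f\le D}\frac{\E_\Pb f}{\sqrt{\E_\Qb f^2}}.
\]

\begin{defn}
A test \emph{strongly distinguishes} $\Pb$ from $\Qb$ if both of its error probabilities tend to $0$. A polynomial $f$ \emph{strongly separates} them if $\E_\Pb f\ne\E_\Qb f$ and $\Var_\Pb f+\Var_\Qb f=o((\E_\Pb f-\E_\Qb f)^2)$.
\end{defn}

\begin{conjecture}[Low-degree conjecture]\label{conj}
Consider a ``natural'' testing problem. Suppose that $\Adv_{\le D}(\Pb',\Qb)=1+o(1)$ for some $\Pb'$ with $\operatorname{TV}(\Pb,\Pb')=o(1)$. Then there is a constant $C$ such that every test $\mathcal A$ with running time $n^{D/(\log n)^C}$ satisfies $\Pb(\mathcal A=1)-\Qb(\mathcal A=1)=o(1)$.
\end{conjecture}

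This is \cite[Conjecture~2.2(2)]{Li25}, read along every subsequence, except that we never modify the null. The restriction to natural problems is essential, in view of the counterexamples in \cite{BHJK25,Mao26}. We use the conjecture only for the following problems, built from pairs of block models. As in \cite[Section~4]{Li25}, the null is then itself a planted measure, unless the graphs are \ER graphs.

\begin{defn}[Diluted problem]
Let $\eta=n^{-4}$ and $1\le M\le n^8$. The diluted problem is to test $\overline\Pb=((1-\eta)\Qb+\eta\Pb)^{\otimes M}$ against $\overline\Qb=\Qb^{\otimes M}$.
\end{defn}

Given $D=(\log n)^{\omega(1)}$, call a randomized algorithm \emph{efficient} if it runs in time $n^{O(1)}\exp(\sqrt D)$. This is below $n^{D/(\log n)^C}$ for every fixed $C$. Algorithms know the model parameters and may toss coins with the corresponding biases.

\begin{thm}\label{thm-contiguity}
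Let $D=(\log n)^{\omega(1)}$, and suppose that $\Qb$ can be sampled in polynomial time. Suppose that $\Adv_{\le D}(\Pb',\Qb)=O(1)$ for some $\Pb'$ with $\operatorname{TV}(\Pb,\Pb')\le n^{-5}$. If Conjecture~\ref{conj} holds for the diluted problems, then every efficient statistic $g$ with values in $[0,1]$ satisfies
\[
\E_\Pb\, g=O\Big(\sqrt{\E_\Qb\, g^2}+n^{-2}\Big).
\]
\end{thm}

\begin{proof}
Put $v^2=\E_\Qb g^2+\eta$ and $R=(\E_\Pb g-\E_\Qb g)/v\le n^2$. Since $\E_\Qb g\le v$, it suffices to show that $R$ is bounded above. Suppose that $R\to\infty$ along a subsequence. Take $M=\lfloor\eta^{-2}/R\rfloor$ on this subsequence and $M=1$ elsewhere, so that $M\eta^2\to0$.

There is a polynomial $\Psi$ with $\E_{\Pb'}f=\E_\Qb[\Psi f]$ whenever $\deg f\le D$, and with $\E_\Qb\Psi^2=\Adv_{\le D}(\Pb',\Qb)^2$. In particular $\E_\Qb\Psi=1$. Let $\overline\Pb{}'$ be the diluted version of $\Pb'$. Checking on monomials, we see that $\prod_{i\le M}(1+\eta(\Psi(\mathsf Y_i)-1))$ represents $\overline\Pb{}'$ with respect to $\overline\Qb$ in the same sense. Hence
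\[
\Adv_{\le D}(\overline\Pb{}',\overline\Qb)^2\le(1+O(\eta^2))^M=1+o(1),\qquad \operatorname{TV}(\overline\Pb,\overline\Pb{}')\le M\eta n^{-5}=o(1).
\]
Now draw $\mathsf Y_1',\dots,\mathsf Y_M'$ independently from $\Qb$, and output $1$ if $\sum_i(g(\mathsf Y_i)-g(\mathsf Y_i'))>0$. Under $\overline\Qb$ this has probability at most $\frac12$, by symmetry. Under $\overline\Pb$ the sum has mean $M\eta Rv$ and variance at most $2Mv^2$. Along the subsequence $M\eta^2R^2\to\infty$, so the test outputs $1$ with probability tending to $1$. This contradicts Conjecture~\ref{conj}.
\end{proof}

\section{Partial recovery in correlated block models}\label{sec-recovery}

We return to Definition~\ref{def-model}. An estimator is an algorithm that outputs a permutation $\widehat\pi$ on every pair of graphs.

\begin{thm}\label{thm-recovery}
There is $c=c(\delta)>0$ with the following property. Let $(d,k,\epsilon)$ be $\delta$-subcritical with $\log(d+3)=o(\log n/\log\log n)$, and let $D=\lfloor n^{c/\log(d+3)}\rfloor$. Let $\gamma\in[0,\frac12]$ and $s\le\alpha^{1-\gamma}-\delta$. Assuming Conjecture~\ref{conj}, every efficient estimator satisfies
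\[
\E\,\#\{i:\widehat\pi(i)=\pi_*(i)\}=O(n^\gamma).
\]
\end{thm}

The condition on $d$ says exactly that $D=(\log n)^{\omega(1)}$. The proof needs unequal subsampling rates. In the \emph{$(s,t)$-model}, $A$ is an $s$-subsample and $B^\circ$ is a $t$-subsample of $G\sim\mu_\lambda$. We keep the notation $d=\lambda s$, $B=\pi_*(B^\circ)$ and $\Pb$. We set $\Qb=\mu_{\lambda s}\otimes\mu_{\lambda t}$, and let $\Pb_1$ be the law of $(A,B)$ given $\pi_*(1)=1$. The following unconditional estimate is the core of the paper.

\begin{proposition}\label{prop-main}
There are $c,C>0$, depending only on $\delta$, such that the following holds. Let $(d,k,\epsilon)$ be $\delta$-subcritical, let $st\le\alpha-\delta$, and let $D$ be an integer with
\begin{equation}\label{eq-D}
2\le D\le n^{c/\log(d+3)}.
\end{equation}
Then there is a set $\mathcal E$ of graphs with $\Pb(B\notin\mathcal E)\le n^{-6}$ such that
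\[
\big|\E_{\Pb}[f\mathbf 1_{\{B\in\mathcal E\}}]\big|+\big|\E_{\Pb_1}[f\mathbf 1_{\{B\in\mathcal E\}}]\big|\le C\sqrt{\E_\Qb f^2}
\]
for every function $f(A,B)$ of degree at most $D$ in $A$.
\end{proposition}

The dependence of $f$ on $B$ is arbitrary, and $B$ need not be subcritical. Note that $B$ has the same law under $\Pb$ and $\Pb_1$.

\subsection{Proof of Theorem~\ref{thm-recovery}}\label{sec-reduction}

Take $c$ from Proposition~\ref{prop-main} with $\delta/6$ in place of $\delta$. Call a randomized map $F$ from pairs of graphs to $[0,1]^{n\times n}$ \emph{equivariant} if, in distribution, relabeling the first graph permutes the rows accordingly and relabeling the second permutes the columns accordingly.

\begin{lemma}\label{lem-trace}
Let $d,k,\epsilon,D$ be as in Theorem~\ref{thm-recovery}, and consider an $(s,t)$-model with $\lambda s=d$ and $st\le\alpha-\delta/6$. Assuming Conjecture~\ref{conj}, every efficient equivariant $F$ satisfies
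\[
\E\tr F(A,B^\circ)=O\Big(1+\sqrt{\E_\Qb\|F\|_{\mathrm F}^2}\Big).
\]
\end{lemma}

\begin{proof}
Equivariance gives $\E\tr F(A,B^\circ)=n\E_{\Pb_1}F_{11}$ and $\E_\Qb\|F\|_{\mathrm F}^2=n^2\E_\Qb F_{11}^2$. Apply Theorem~\ref{thm-contiguity} to $\Pb_1$, $\Qb$ and $g=F_{11}$. By Proposition~\ref{prop-main}, its hypothesis holds with $\Pb'=\Pb_1(\cdot\mid B\in\mathcal E)$.
\end{proof}

Given an estimator, define a random permutation matrix $\Pi(X,Y)$ as follows. Relabel the graphs $X$ and $Y$ by independent uniform permutations, run the estimator, and undo the relabelings. Then $\Pi$ is equivariant, and the expected number of correct matches equals $\E\tr\Pi(A,B^\circ)$. For $u\in(0,1]$ put
\[
\overline\Pi_u(X,Y)=\frac1n\sum_{r=1}^n\Pi(X,Y_r),
\]
where the $Y_r$ are independent $u$-subsamples of $Y$ and the runs use independent randomness. This map is efficient and equivariant. For \emph{independent} $X\sim\mu_d$ and $Y\sim\mu_{d/u}$, define
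\[
h(u)=\E\langle\Pi(X,Y_1),\Pi(X,Y_2)\rangle .
\]
Since $\|\Pi\|_{\mathrm F}^2=n$, for such $X$ and $Y$ we have
\begin{equation}\label{eq-avg}
\E\|\overline\Pi_u(X,Y)\|_{\mathrm F}^2\le1+h(u).
\end{equation}
Set $\beta=\alpha(1-\delta)$, $u_0=\alpha(1-\delta/2)$ and $u_1=\beta^{1-2\gamma}$. Then $s\le\beta^{1-\gamma}\le u_1$ and $\beta<u_0\le\alpha-\delta/6$. The laws $\mu_{d/u_0}$ and $\mu_{d/u_1}$ are well defined because $qk=o(1)$.

\medskip\noindent\emph{Step 1: reduction to $h(u_1)$.} Let $t=s/u_1$, so that $st\le\beta$. A $u_1$-subsample of a $t$-subsample is an $s$-subsample. Hence the expected trace of $\overline\Pi_{u_1}$ in the $(s,t)$-model is the expected number of correct matches in the original model. Lemma~\ref{lem-trace} and \eqref{eq-avg} give
\begin{equation}\label{eq-step1}
\E\,\#\{i:\widehat\pi(i)=\pi_*(i)\}=O\big(1+\sqrt{h(u_1)}\big).
\end{equation}

\noindent\emph{Step 2: $h(u_0)$ is bounded.} Consider the $(u_0,1)$-model with parent law $\mu_{d/u_0}$. It consists of a graph $Y\sim\mu_{d/u_0}$ and a $u_0$-subsample $Y_0$ of it. Define
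\[
F(Y_0,Y)=\Pi(X,Y_0)^\top\,\overline\Pi_{u_0}(X,Y),
\]
where the algorithm samples $X\sim\mu_d$ itself. This map is efficient and equivariant, and its expected trace is $h(u_0)$. Multiplication by a permutation matrix preserves the Frobenius norm, so \eqref{eq-avg} gives $\E_\Qb\|F\|_{\mathrm F}^2\le1+h(u_0)$. Lemma~\ref{lem-trace} now yields $h(u_0)=O(1+\sqrt{h(u_0)})$. Thus $h(u_0)=O(1)$.

\medskip\noindent\emph{Step 3: interpolation.} In the definition of $h(u)$, condition on $X$ and on the labels of $Y$. The pairs $((Y_1)_e,(Y_2)_e)$ are then independent, with marginal means $q_e=qW_e=o(1)$ and correlation $\rho_e(u)=(u-q_e)/(1-q_e)$. Average $\Pi(X,\cdot)$ over its internal randomness and expand it in the Fourier basis of the product measure with means $q_e$. Let $a_S\ge0$ be the squared Frobenius norm of the coefficient of $S$. It does not depend on $u$, and
\[
h(u)=\E\sum_Sa_S\prod_{e\in S}\rho_e(u),\qquad \sum_Sa_S\le n .
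\]
We have $\rho_e(u_0)\ge\beta$, and therefore $0\le\rho_e(u_1)\le u_1\le\rho_e(u_0)^{1-2\gamma}$. H\"older's inequality gives $h(u_1)\le h(u_0)^{1-2\gamma}n^{2\gamma}=O(n^{2\gamma})$. Together with \eqref{eq-step1}, this proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop-main}}\label{sec-main}

Here and in Appendices~\ref{app-basis}--\ref{app-dim}, we work under the hypotheses of the proposition, with $c$ sufficiently small in terms of $\delta$. Condition \eqref{eq-D} implies $D\le n^c$ and $d\le n^{2c}$, so $qD=o(1)$ and $qk=o(1)$. Put
\[
\xi=n^{-\delta/4},\qquad L=\Big\lfloor\frac{\delta\log n}{20}\Big\rfloor,\qquad \kappa=\frac{2\log(6(d+3))}{\delta\log n},\qquad z_0=1+\lceil18/\delta\rceil .
\]
For a graph $S$ define
\begin{equation}\label{eq-psi}
\phi_S(A)=\prod_{e\in S}\frac{A_e-q}{\sqrt q},\qquad Z(S)=\E\prod_{e\in S}W_e,\qquad \psi_S=\frac1{\sqrt{Z(S)}}\prod_{\Gamma}(\phi_\Gamma-\E\phi_\Gamma),
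\end{equation}
where $\Gamma$ runs over the components of $S$ and $\E\phi_\Gamma$ is taken under $\mu_d$. By triangularity, the $\psi_S$ with $|S|\le D$ form a basis of the multilinear polynomials of degree at most $D$. For $f=\sum f_S\psi_S$ write $\|f\|_*^2=\sum f_S^2$.

A long thread can carry community signal, which subsampling does not destroy. We therefore cap its contribution to the size of $S$. The \emph{weight} $w(S)$ is the minimum of $|S_0|+Lr$ over all partitions of $S$ into an edge set $S_0$ and $r\ge0$ threads of $S$.

For $\theta\in[\frac14,1]$, a \emph{$\theta$-coupling} is a pair $(A,A')$ of graphs with law $\mu_d$ and common labels $\sigma$ that satisfies two conditions. First, given $\sigma$, the pairs $(A_e,A_e')$ are independent, with a law that is a fixed function of $W_e$. Second, $\E[A_eA_e'\mid\sigma]\le\theta qW_e$. For example, $(A,A)$ is a $1$-coupling.

\begin{lemma}\label{lem-basis}
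For every $f=\sum_{|S|\le D}f_S\psi_S$ and every $\theta$-coupling,
\[
\E f(A)^2\ge\tfrac12\|f\|_*^2,\qquad \E[f(A)f(A')]\le3\sum_S\theta^{w(S)}f_S^2 .
\]
\end{lemma}

Next we measure how atypically dense a graph is. For connected $\Gamma$ let
\[
\ex(\Gamma)=\max\{0,\ z(\Gamma)-z_0-\lfloor\kappa|\Gamma|\rfloor\},
\]
and extend $\ex$ additively over components. Let $J(A)=\max\{\ex(H):H\subset A,\ |H|\le D\}$, an integer between $0$ and $D$.

\begin{lemma}\label{lem-tail}
For every $j\ge1$ we have $\Pb(J(A)\ge j)\le n^{-6}\xi^{2j}$.
\end{lemma}

Let $\mathcal V$ be the space of polynomials in $A$ of degree at most $D$ that are invariant under all permutations fixing vertex $1$. Let $\mathcal V_m$ consist of those $f\in\mathcal V$ with $f_S=0$ unless $w(S)=m$. Since $w$ is an isomorphism invariant, $\mathcal V=\bigoplus_m\mathcal V_m$, and this sum is orthogonal for $\|\cdot\|_*$.

\begin{lemma}\label{lem-dim}
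For $m,j\ge0$, the restrictions of the elements of $\mathcal V_m$ to $\{J\le j\}$ form a space of dimension at most $C_1(\alpha-\delta/4)^{-m}D^{2j}$, where $C_1=C_1(\delta)$.
\end{lemma}

These three lemmas are proved in Appendix~\ref{app-supp}.

\begin{proof}[Proof of Proposition~\ref{prop-main}]
Let $\mathcal E$ be the set of graphs $Y$ such that $\Pb(J(A)\ge j\mid B^\circ=Y)\le\xi^j$ for all $j\ge1$. By Lemma~\ref{lem-tail} and Markov's inequality, its complement has probability at most $n^{-6}\sum_{j\ge1}\xi^j\le n^{-6}$. For $f\in\mathcal V$ put
\[
Tf=\mathbf 1_{\{B^\circ\in\mathcal E\}}\,\E[f(A)\mid B^\circ].
\]
We bound $Tf$ in two ways.

First, let $A'$ be a conditionally independent copy of $A$ given $(B^\circ,\sigma)$, and write $p_e=\lambda W_e/n$. The conditional probability of $A_e=1$ is $s$ if $B_e^\circ=1$. It is $sp_e(1-t)/(1-tp_e)\le qW_e$ if $B_e^\circ=0$. Since $W_e\le k$,
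\[
\E[A_eA_e'\mid\sigma]\le tp_es^2+(qW_e)^2\le(st+qk)\,qW_e .
\]
So $(A,A')$ is a $\theta$-coupling with $\theta=\alpha-\delta/2$. Jensen's inequality and Lemma~\ref{lem-basis} give
\begin{equation}\label{eq-T1}
\E(Tf)^2\le\E[f(A)f(A')]\le3\theta^m\|f\|_*^2\qquad\text{for }f\in\mathcal V_m.
\end{equation}

Second, let $\mathcal V_{m,j}$ be the space of $f\in\mathcal V_m$ that vanish on $\{J<j\}$. These spaces decrease from $\mathcal V_{m,0}=\mathcal V_m$ to $\mathcal V_{m,D+1}=\{0\}$. The conditional Cauchy--Schwarz inequality and the definition of $\mathcal E$ give
\begin{equation}\label{eq-T2}
\E(Tf)^2\le\xi^j\,\E f(A)^2\le3\xi^j\|f\|_*^2\qquad\text{for }f\in\mathcal V_{m,j}.
\end{equation}

For each $m$ and $j$, choose a $\|\cdot\|_*$-orthonormal basis of the orthogonal complement of $\mathcal V_{m,j+1}$ in $\mathcal V_{m,j}$. Its size is bounded by Lemma~\ref{lem-dim}, because $\mathcal V_{m,j+1}$ is the kernel of restriction to $\{J\le j\}$. Together these bases form an orthonormal basis $(e_i)$ of $\mathcal V$. Fix $\nu=\nu(\delta)\in(0,1)$ with $\theta^{1-\nu}<\alpha-\delta/4$, and take $c<\nu\delta/8$, so that $D^2\xi^\nu\le\frac12$. A geometric mean of \eqref{eq-T1} and \eqref{eq-T2} gives
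\begin{equation}\label{eq-HS}
\sum_i\E(Te_i)^2\le3C_1\sum_{m\ge0}\Big(\frac{\theta^{1-\nu}}{\alpha-\delta/4}\Big)^m\sum_{j\ge0}(D^2\xi^\nu)^j=O_\delta(1).
\end{equation}

Now let $f(A,B)$ be as in the proposition. The law of $(A,B^\circ)$ is invariant under simultaneous relabeling. Hence $\Pb_1$ is the law of $(\tau(A),B^\circ)$, with $\tau$ uniform among permutations fixing $1$. The average $\bar f(A,B)=\E_\tau f(\tau(A),B)$ can be written as $\sum_ie_i(A)g_i(B)$. By Lemma~\ref{lem-basis} and Jensen's inequality,
\[
\sum_i\E g_i^2\le2\E_\Qb\bar f^2\le2\E_\Qb f^2.
\]
Moreover $\E_{\Pb_1}[f\mathbf 1_{\{B\in\mathcal E\}}]=\sum_i\E[Te_i\cdot g_i(B^\circ)]$. The bound for $\Pb_1$ follows from Cauchy--Schwarz and \eqref{eq-HS}. For $\Pb$, repeat the argument with $\tau$ uniform among all permutations.
\end{proof}

\section{Detection in correlated block models}\label{sec-detection}

We now take $t=s$, so that $\Pb$ and $\Qb$ are as in Definition~\ref{def-model}.

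\begin{thm}\label{thm-detection}
Let $(d,k,\epsilon)$ be $\delta$-subcritical.
\begin{enumerate}
\item[(1)] If $s\le\sqrt\alpha-\delta$ and $D$ satisfies \eqref{eq-D}, then no polynomial of degree at most $D$ strongly separates $\Pb$ and $\Qb$.
\item[(2)] If in addition $D=(\log n)^{\omega(1)}$ and Conjecture~\ref{conj} holds, then every efficient test satisfies
\[
\Pb(\mathcal A=1)=O\big(\sqrt{\Qb(\mathcal A=1)}+n^{-2}\big).
\]
In particular, it does not strongly distinguish $\Pb$ from $\Qb$.
\item[(3)] If $s\ge\sqrt\alpha+\delta$ and $|\log d|=o(\log n)$, then for every $D\to\infty$ some polynomial of degree at most $D$ strongly separates $\Pb$ and $\Qb$.
\end{enumerate}
\end{thm}

\begin{proof}
In Items (1) and (2) we have $s^2\le\alpha-\delta$, so Proposition~\ref{prop-main} applies. Suppose that $f$ strongly separates the two laws. Normalize it so that $\E_\Qb f=0$ and $\E_\Pb f=1$. Then $\E_\Qb f^2=o(1)$ and $\E_\Pb f^2=1+o(1)$. This leads to the contradiction
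\[
1=\E_\Pb[f\mathbf 1_{\{B\in\mathcal E\}}]+\E_\Pb[f\mathbf 1_{\{B\notin\mathcal E\}}]\le C\sqrt{\E_\Qb f^2}+n^{-3}\sqrt{\E_\Pb f^2}=o(1).
\]
Item (2) is Theorem~\ref{thm-contiguity} with $\Pb'=\Pb(\cdot\mid B\in\mathcal E)$. Item (3) is proved in Appendix~\ref{app-trees}.
\end{proof}

\begin{remark}
One may prefer to assume the conjecture only for the hidden-sample problems of \cite{Li25}. Proposition~\ref{prop-main} and \cite[Theorem~2.4]{Li25} then still exclude strong detection throughout the subcritical phase. Applied to $\Pb_1$ and the test $\Pi_{11}$, they also exclude matching a positive fraction of the vertices with probability bounded away from zero.
\end{remark}

We finish by showing that the subcritical hypothesis cannot be dropped.

\begin{thm}\label{thm-easy}
Fix $\chi\in(0,1)$, $0<b<\max\{\frac12,\chi\}$, $s\in(0,1]$, and a constant $K$ that is large enough in terms of $b$ and $\chi$. Let $k=\lfloor n^\chi\rfloor$, $d=(\log n)^K$ and $\epsilon=d^{-b}$. There are polynomial-time algorithms that strongly distinguish $\Pb$ from $\Qb$, and that output $\pi_*$ with probability $1-o(1)$.
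\end{thm}

The proof uses the following lemma, established in Appendix~\ref{app-paths}.

\begin{lemma}\label{lem-communities}
With these parameters, the partition of $A\sim\mu_d$ into communities can be found exactly in polynomial time, with probability $1-o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-easy}]
Recover the communities of both graphs. Under $\Pb$ the two multisets of community sizes agree. Under $\Qb$, condition on the first multiset and on the sizes of communities $3,\dots,k$ in the second graph. Agreement then leaves at most two values for the size of community $1$. That size is binomial with parameter $\frac12$, and its number of trials tends to infinity in probability. So agreement has probability $o(1)$, which gives the test.

For matching, color each vertex by the size of its community. Then $v$ and $\pi_*(v)$ receive the same color. Let $n_x$ be the number of vertices of color $x$. Two fixed vertices have the same color with probability at most $1/k+O(\sqrt{k/n})$. Hence $\E\sum_xn_x^2\le n^{2-3\zeta}$ for some constant $\zeta>0$, and $\max_xn_x\le n^{1-\zeta}$ with high probability. Condition on labels with this property.

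The \emph{signature} of a vertex is the set of colors of its neighbors, other than its own color. Vertices of different colors lie in different communities, so they are adjacent in $G$ with probability $(1-\epsilon)\lambda/n$. For $u\ne v$, the color $x$ belongs to the signatures of both $u$ in $A$ and $v$ in $B^\circ$ with probability at most $(\lambda n_x/n)^2$. These events are independent over $x$, and their probabilities sum to at most $\lambda^2n^{-\zeta}$. By a union bound, with high probability no such pair shares $\lceil3/\zeta\rceil$ colors.

For $u=v$, count the colors reached from $u$ by an edge present in both graphs, again excluding its own. This is a sum of independent indicators with mean $(1-o(1))sd\gg\log n$. With high probability it exceeds $\log n$ for every $u$. Matching the pairs that share at least $\log n$ colors therefore recovers $\pi_*$.
\end{proof}

\appendix

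\section{Preliminary results on graphs and labels}

Otter \cite{Otter48} proved that the number of unlabeled trees with $\ell$ edges is $\Theta(\ell^{-5/2}\alpha^{-\ell})$. Choosing a spanning tree and then the remaining edges gives the following bound.

\begin{lemma}\label{lem-count}
The number of connected unlabeled graphs with $\ell\ge1$ edges and cycle rank $z$ is at most $C_0\alpha^{-\ell}\ell^{2z}$, for an absolute constant $C_0$. It is zero unless $0\le z<\ell$.
\end{lemma}

The next two facts are standard.

\begin{lemma}\label{lem-path}
For a path $v_0\cdots v_\ell$, with $v_0=v_\ell$ allowed, and real numbers $x_i,y_i$,
\[
\E\Big[\prod_{i=1}^\ell(x_i+y_i\omega_{v_{i-1}v_i})\,\Big|\,\sigma_{v_0},\sigma_{v_\ell}\Big]=\prod_ix_i+\omega_{v_0v_\ell}\prod_iy_i .
\]
\end{lemma}

\begin{proof}
Averaging over $\sigma_v$ sends $\omega_{uv}$ to $0$ and $\omega_{uv}\omega_{vw}$ to $\omega_{uw}$. Use induction on $\ell$.
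\end{proof}

\begin{lemma}\label{lem-Z}
The quantity $Z(S)$ is multiplicative over components and nondecreasing in $S$, and $1\le Z(S)\le k^{z(S)}$. Moreover, for $x_e\ge0$,
\[
\E\prod_{e\in S}(W_e+x_e)\le Z(S)\prod_{e\in S}(1+x_e).
\]
\end{lemma}

\begin{proof}
Write $W_{uv}=(1-\epsilon)+\epsilon k\mathbf 1_{\{\sigma_u=\sigma_v\}}$ and expand. This gives $Z(S)=\E k^{z(S_\epsilon)}$, where $S_\epsilon$ is an $\epsilon$-subsample of $S$. The first claims follow, since $z$ is additive over components and nondecreasing. For the last claim, expand the product and use monotonicity.
\end{proof}

\section{Supplementary proofs}\label{app-supp}

\subsection{Proof of Lemma~\ref{lem-basis}}\label{app-basis}

Let $S$ and $S'$ have at most $D$ edges each. A vertex is \emph{common} if it lies in both graphs, and \emph{private} if it lies in exactly one. A component of $S$ or $S'$ is \emph{free} if it contains no common vertex. Let $p$ be the number of private vertices and $r$ the number of free components, and put
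\[
\Delta=S\triangle S',\qquad i=|\Delta|-p+r .
\]
Call the pair \emph{closed} if every private vertex has degree at least $2$. All edges at a private vertex lie in $\Delta$, so a closed pair has $|\Delta|\ge p$.

For a closed pair, choose one \emph{anchor} vertex in each free component. The other private vertices of degree at least $3$ are \emph{branch} vertices. Cut $S\setminus S'$ at the common vertices, anchors and branch vertices. This splits it into a family $\mathcal P_1$ of threads of $S$ with private interior vertices. Let $F_1$ be the set of branch vertices in $S$, and put $i_1=|\mathcal P_1|-|F_1|$. Define $\mathcal P_2,F_2,i_2$ in the same way from $S'\setminus S$.

Each thread has one more edge than interior vertices, so $i_1+i_2=i$. Counting ends of threads gives $3|F_j|\le2|\mathcal P_j|$. Hence
\begin{equation}\label{eq-threads}
|\mathcal P_j|\le3i_j,\qquad|F_j|\le2i_j\qquad(j=1,2).
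\end{equation}

A $\theta$-coupling makes sense on any finite vertex set, with $q$ unchanged. The next lemma holds in that generality.

\begin{lemma}\label{lem-phi}
If $(S,S')$ is not closed, then $\E[\phi_S(A)\phi_{S'}(A')]=0$. If it is closed, then
\[
\big|\E[\phi_S(A)\phi_{S'}(A')]\big|\le2\sqrt{Z(S)Z(S')}\;\theta^{w(S)}\,n^{-|\Delta|/2}\,(\xi\sqrt n)^{i}.
\]
\end{lemma}

\begin{proof}
Condition on $\sigma$. An edge of $\Delta$ contributes the factor $\sqrt q\,\epsilon\omega_e$. An edge of $H=S\cap S'$ contributes $(\theta_e-2q)W_e+q$ for some $\theta_e\in[0,\theta]$, which is at most $\theta(W_e+4q)$ in absolute value. If a private vertex has degree $1$, averaging over its label gives zero.

Suppose that the pair is closed. Write $\omega_P$ for the value of $\omega$ at the two ends of a thread $P$, and put
\[
U=\prod_{e\in H}\frac{W_e+4q}{1+4q},\qquad Y_j=\prod_{P\in\mathcal P_j}\epsilon^{|P|}|\omega_P|,\qquad I=\E[UY_1Y_2].
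\]
Average over the interior vertices of the threads using Lemma~\ref{lem-path}, and then take absolute values. Since $(1+4q)^D\le2$,
\begin{equation}\label{eq-I}
\big|\E[\phi_S(A)\phi_{S'}(A')]\big|\le2\,\theta^{|H|}q^{|\Delta|/2}I .
\end{equation}

Given the labels of the common vertices, $U$ is determined and $Y_1,Y_2$ are independent. We claim that their conditional means are at most
\[
b_1=\epsilon^{|S\setminus S'|}(4k)^{i_1},\qquad b_2=\epsilon^{|S'\setminus S|}(4k)^{i_2}.
\]
Indeed, each vertex of $F_j$ is joined by a chain of threads to a common vertex or an anchor. Select the first thread of a shortest such chain. The selected threads are distinct, so $i_j$ threads remain, and on these we use $|\omega_P|\le k$. Then average over the branch vertices, farthest first. Each gives a factor $\E_{\sigma_v}|\omega_{uv}|\le2$. The claim follows from \eqref{eq-threads}.

Next, $|x|\le1+(1+x)$ for $x\ge-1$. Apply this to each $x=\epsilon^{|P|}\omega_P$ and expand the product. By Lemma~\ref{lem-path}, $1+\epsilon^{|P|}\omega_P$ is the average of $\prod_{e\in P}W_e$ over the interior labels. So each of the $2^{|\mathcal P_1|}$ terms in the resulting bound on $\E[UY_1]$ is at most $Z(S)$, by Lemma~\ref{lem-Z}. Thus $\E[UY_1]\le8^{i_1}Z(S)$, and likewise $\E[UY_2]\le8^{i_2}Z(S')$. We obtain three bounds:
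\[
I\le Z(H)\,b_1b_2,\qquad I\le8^{i_1}Z(S)\,b_2,\qquad I\le8^{i_2}Z(S')\,b_1 .
\]
Take their geometric mean with weights $a-1$, $1-\frac a2$ and $1-\frac a2$, where $a$ is from Definition~\ref{def-sub}. Since $Z(H)\le\sqrt{Z(S)Z(S')}$,
\[
I\le8^{i/2}(b_1b_2)^{a/2}\sqrt{Z(S)Z(S')}\le\epsilon^{a|\Delta|/2}(12k^{a/2})^i\sqrt{Z(S)Z(S')}.
\]
Subcriticality gives $q\epsilon^a\le1/n$. Also $w(S)\le|H|+3Li$ and $\theta\ge\frac14$, so $\theta^{|H|}\le\theta^{w(S)}64^{Li}$. Finally,
\[
12k^{a/2}64^L\le12\,n^{(1-\delta)/2+0.21\delta}\le\xi\sqrt n.
\]
Inserting these bounds in \eqref{eq-I} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-basis}]
Let $\mathsf G_{S,S'}=\E[\psi_S(A)\psi_{S'}(A')]$. This matrix is symmetric, because $(A,A')$ is exchangeable. A free component contributes an independent factor of mean zero, so $\mathsf G_{S,S'}=0$ unless $r=0$. Assume from now on that $r=0$.

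\medskip\noindent\emph{Bounding one entry.} Let $\mathcal C$ run over all sets of components of $S$ and $S'$, where components of the two graphs are treated as distinct objects. Form $(\widetilde S,\widetilde S')$ by moving each member of $\mathcal C$ to its own set of new vertices. Functions of disjoint vertex sets are independent, so expanding \eqref{eq-psi} gives
\begin{equation}\label{eq-expand}
\mathsf G_{S,S'}=\sum_{\mathcal C}(-1)^{|\mathcal C|}\,\frac{\E[\phi_{\widetilde S}(A)\phi_{\widetilde S'}(A')]}{\sqrt{Z(S)Z(S')}}.
\end{equation}
The move preserves $Z$, $w$ and all degrees, and private vertices stay private. Hence a term can be nonzero only if both pairs are closed.

Consider such a term. Each free component of the new pair contains a vertex that was common before the move. Therefore $|\mathcal C|\le\widetilde r\le\widetilde p-p$. Put $g=|\widetilde\Delta|-p$. Then
\[
g\ge\widetilde i,\qquad g\ge|\Delta|-p=i,\qquad g\ge\widetilde p-p\ge|\mathcal C| .
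\]
Since $\xi\sqrt n\ge1$, Lemma~\ref{lem-phi} bounds the absolute value of the term by
\[
2\theta^{w(S)}n^{-p/2}\xi^g\le2\theta^{w(S)}n^{-p/2}\xi^{i/2}\xi^{|\mathcal C|/2}.
\]
We have $\sum_{\mathcal C}\xi^{|\mathcal C|/2}\le(1+\sqrt\xi)^{2D}=1+o(1)$. Thus
\begin{equation}\label{eq-entry}
|\mathsf G_{S,S'}|\le(2+o(1))\,\theta^{w(S)}n^{-p/2}\xi^{i/2}.
\end{equation}
In particular $\mathsf G_{S,S}\le(2+o(1))\theta^{w(S)}$. When $A'=A$ and $S'=S$, the term $\mathcal C=\emptyset$ in \eqref{eq-expand} is at least $(1-2q)^D$, and the other terms sum to $o(1)$. In that case $\mathsf G_{S,S}\ge1-o(1)$.

\medskip\noindent\emph{Summing a row.} Fix $S$. If $S'\ne S$ and the pair is closed, then $i\ge1$ by \eqref{eq-threads}. The graph $S'$ arises from $S$ by at most $3i$ moves, each of which deletes a thread of $S$ or adds a thread with new interior vertices. A deletion is specified by a directed first edge and a length. An addition is specified by a length and two ends, each of which is a vertex of $S$, a previously created vertex, or a new vertex. Including an idle move, there are at most $1+2D^2+D(4D+1)^2\le D^8$ options per move.

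So for given $i$ there are at most $D^{24i}$ possibilities for $S'$, up to the names of its private vertices. There are $(p+v(S')-v(S))/2$ such vertices, each with at most $n$ possible names. By \eqref{eq-entry},
\[
\sum_{S'\ne S}|\mathsf G_{S,S'}|\,n^{(v(S)-v(S'))/2}\le3\theta^{w(S)}\sum_{i\ge1}(D^{24}\sqrt\xi)^i=o(1)\cdot\theta^{w(S)},
\]
uniformly in $S$. Now use the symmetry of $\mathsf G$ and the inequality
\[
2|f_Sf_{S'}|\le f_S^2\,n^{(v(S)-v(S'))/2}+f_{S'}^2\,n^{(v(S')-v(S))/2}.
\]
They show that the off-diagonal part of $\sum f_Sf_{S'}\mathsf G_{S,S'}$ is at most $o(1)\sum_S\theta^{w(S)}f_S^2$ in absolute value. Combined with the diagonal bounds, this proves both claims.
\end{proof}

\subsection{Proof of Lemma~\ref{lem-tail}}

If $J(A)\ge j$, then $A$ contains a graph $H$ with $\ex(H)\ge j$, all of whose components satisfy $\ex(\Gamma)\ge1$ and $|\Gamma|\le D$. By Lemma~\ref{lem-Z} and $k/n\le\xi^4$, the expected number of copies of $H$ is at most
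\[
\prod_\Gamma n^{v(\Gamma)}q^{|\Gamma|}k^{z(\Gamma)}\le\prod_\Gamma n\,d^{|\Gamma|}\xi^{4z(\Gamma)}.
\]
Therefore $\Pb(J(A)\ge j)\le\xi^{2j}\sum_{r\ge1}\Sigma^r$, where $\Sigma$ is the sum of $n\,d^{|\Gamma|}\xi^{4z(\Gamma)-2\ex(\Gamma)}$ over all such connected unlabeled $\Gamma$. For these graphs $\ex(\Gamma)\le z(\Gamma)-z_0+1-\kappa|\Gamma|$. We also have $\xi^{2\kappa}=1/(6(d+3))$, $\alpha^{-1}<3$ and $D\xi\le1$. Lemma~\ref{lem-count} gives
\[
\Sigma\le C_0\,n\,\xi^{2(z_0-1)}\sum_{\ell\le D}\sum_{z<\ell}(3d\,\xi^{2\kappa})^\ell(D\xi)^{2z}\le C_0n^{-8}\sum_{\ell\ge1}\ell\,2^{-\ell}\le n^{-7}.
\]
The lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem-dim}}\label{app-dim}

We first count graphs with small $\ex$. Let $x=\alpha-\delta/8$. By \eqref{eq-D} we have $D^{2\kappa}\le e^{12c/\delta}$. So for small $c$, the ratio $xD^{2\kappa}/\alpha$ is at most a constant smaller than $1$. A connected $\Gamma$ with $\ell\le D$ edges satisfies $\ell^{2z(\Gamma)}D^{-2\ex(\Gamma)}\le\ell^{2z_0}D^{2\kappa\ell}$. Put $y_\Gamma=x^{|\Gamma|}D^{-2\ex(\Gamma)}\le\frac12$. Summing over connected unlabeled graphs with at most $D$ edges, Lemma~\ref{lem-count} gives
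\[
\sum_\Gamma y_\Gamma\le C_0\sum_{\ell\ge1}\ell^{2z_0+1}(xD^{2\kappa}/\alpha)^\ell=O_\delta(1).
\]
An unlabeled graph is a multiset of connected ones. Hence the sum of $x^{|H|}D^{-2\ex(H)}$ over unlabeled $H$ with $|H|\le D$ is at most $\prod_\Gamma(1-y_\Gamma)^{-1}=O_\delta(1)$. It follows that, for $m\le D$,
\begin{equation}\label{eq-types}
\#\{\text{unlabeled }H:\ |H|\le m,\ \ex(H)\le j\}=O_\delta(x^{-m}D^{2j}).
\end{equation}

For $m>D$ we have $\mathcal V_m=\{0\}$. Otherwise, let $w(S)=m$ and fix an optimal partition $S=S_0\cup P_1\cup\dots\cup P_r$. Expand the product over components in \eqref{eq-psi}, and then expand the factors $A_e-q$ with $e\in S_0$. This writes $\psi_S$ as a linear combination of terms
\[
\prod_{e\in H}A_e\prod_{i\in I}\phi_{P_i},\qquad H\subset S_0,\quad I\subset[r].
\]
Here $|H|\le m$ and $|I|\le m/L$.

An element of $\mathcal V_m$ equals its average over permutations fixing $1$, so it is a linear combination of averages of such terms. Each average vanishes on $\{J\le j\}$ unless $\ex(H)\le j$. It depends only on the isomorphism type of $(H,(P_i)_{i\in I})$ together with the position, if any, of vertex $1$.

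Given the type of $H$, there are at most $m+1$ values of $|I|$. Each thread is specified by its length and ends, in at most $D(2D+1)^2$ ways. There are at most $(2m+1)(D+2)^{|I|}$ options for vertex $1$. Since $D(2D+1)^2(D+2)\le D^8$, the dimension is at most the count in \eqref{eq-types} times
\[
(m+1)(2m+1)D^{8m/L}\le(m+1)(2m+1)e^{320cm/\delta}.
\]
For small $c$ the product is $O_\delta((\alpha-\delta/4)^{-m}D^{2j})$. \qed

\subsection{Proof of Item (3) in Theorem~\ref{thm-detection}}\label{app-trees}

Fix $m\ge1$, and let $N_m$ be the number of unlabeled trees with $m$ edges. For such a tree $T$, let $\Phi_T=n_T^{-1/2}\sum_{S\cong T}\phi_S$, where $n_T=\Theta(n^{m+1})$ is the number of its copies on $[n]$. Consider
\[
f=\sum_T\Phi_T(A)\Phi_T(B).
\]
The $\Phi_T$ are invariant under relabeling, so we may replace $B$ by $B^\circ$. Each $\phi_S$ here has mean zero, because $S$ has a leaf.

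Let $X_1,\dots,X_r\in\{A,B^\circ\}$ with $r\le4$, and let $S_1,\dots,S_r$ be trees with $m$ edges whose union $U$ is connected. Any nonempty product of factors $(X_j)_e-q$ for one edge $e$ has conditional mean at most $q(2W_e+1)$ in absolute value. By Lemma~\ref{lem-Z},
\[
\Big|\E\prod_j\phi_{S_j}(X_j)\Big|=O\big(q^{|U|-rm/2}k^{z(U)}\big).
\]
There are $O(1)$ overlap patterns, each realized in at most $n^{v(U)}$ ways. Since $|\log d|=o(\log n)$, a pattern contributes at most
\begin{equation}\label{eq-pattern}
n^{1-r/2+o(1)}(k/n)^{z(U)}
\end{equation}
to the corresponding joint moment of the $\Phi_T$.

Take $r=2$. Vertex-disjoint trees contribute zero, and unions containing a cycle contribute $o(1)$. If $U$ is a tree and $S_1\ne S_2$, then some leaf of $U$ is private, and the contribution is zero. Only $S_1=S_2$ remains. Hence
\[
\E[\Phi_T(A)\Phi_{T'}(A)]=\mathbf 1_{\{T=T'\}}+o(1),\qquad \E[\Phi_T(A)\Phi_{T'}(B^\circ)]=s^m\mathbf 1_{\{T=T'\}}+o(1).
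\]

Next expand a joint fourth cumulant of the $\Phi_T$ by multilinearity. Only quadruples with connected union contribute. Their fourth moments sum to at most $n^{-1+o(1)}$ by \eqref{eq-pattern}. The same bound holds for their products of two second moments, because the two pairs must share a vertex, which costs a factor $n$. All fourth cumulants are therefore $o(1)$. It follows that
\[
\E_\Qb f=0,\qquad \E_\Pb f=s^mN_m+o(1),\qquad \Var_\Qb f+\Var_\Pb f\le3N_m+o(1).
\]
By Otter's estimate, $(\sqrt\alpha+\delta)^{2m}N_m\to\infty$. Letting $m\le D/2$ tend to infinity slowly enough gives strong separation. \qed

\subsection{Proof of Lemma~\ref{lem-communities}}\label{app-paths}

Choose a constant $\tau>0$ with
\begin{equation}\label{eq-tau}
\tau(1-b)>1-\chi,\qquad \tau(2b-1)<2\chi-1 .
\end{equation}
If $b<\chi$ then $\tau=1$ works, and if $b<\frac12$ then any large $\tau$ works. Put
\[
\ell=\Big\lceil\frac{\tau\log n}{\log d}\Big\rceil,\qquad R=\lceil(\log n)^2\rceil,\qquad N=\Big\lfloor\frac{n-2}{R\ell}\Big\rfloor,\qquad y=\frac2{Nq\epsilon^2}\le d^{\,2b-1+3/K}.
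\]
Fix $u\ne v$ and condition on $\sigma_u,\sigma_v$. Take disjoint sets $V_1,\dots,V_{\ell-1}\subset[n]\setminus\{u,v\}$ of size $N$, and define
\[
Y=N^{1-\ell}(q\epsilon)^{-\ell}\sum_P\prod_{e\in P}(A_e-q),
\]
where $P$ runs over the paths $uv_1\cdots v_{\ell-1}v$ with $v_j\in V_j$. This statistic can be computed by matrix multiplication. Its mean is $\omega_{uv}$, by Lemma~\ref{lem-path}.

To bound the second moment, classify pairs of paths by the positions at which they coincide. These positions cut $\{0,\dots,\ell\}$ into segments. A segment of length one is a shared edge, and contributes at most $q(W_e+q)\le2q(1+\epsilon\omega_e)$. A segment of length $j\ge2$ contributes, after averaging over its interior labels,
\[
(q\epsilon)^{2j}\omega^2=(q\epsilon)^{2j}\big(k-1+(k-2)\omega\big),
\]
where $\omega$ is evaluated at its ends. All these factors are nonnegative.

A pattern with $r$ long and $i$ short segments is realized by at most $N^{2(\ell-1)-(r+i-1)}$ pairs. By Lemma~\ref{lem-path}, its contribution to the second moment of $Y$ is at most
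\[
N(k/N)^r\big(y^i+k(\epsilon y)^i\big).
\]
For the pattern $(r,i)=(1,0)$ we use instead the sharper bound $\omega_{uv}^2$, which is the squared mean. There are at most $\ell^{2r}$ patterns with $r$ long segments, and $r=0$ forces $i=\ell$. For large $K$ we have $\ell^2\epsilon y=o(1)$, and also $\ell^2k/N=o(1)$. Summing with $y^i\le1+y^\ell$ gives
\[
\Var Y\le2Ny^\ell+Nk(\epsilon y)^\ell+2\ell^2k+\ell^2k^2\epsilon y+2\ell^4k^3/N .
\]
By \eqref{eq-tau}, the first two terms are $o(k^2)$ when $K$ is large. So are the other three.

Comparing $Y$ with $k/2$ thus decides whether $\sigma_u=\sigma_v$ with error probability $o(1)$. Repeat this with $R$ disjoint families of sets. The outcomes are independent given $\sigma_u,\sigma_v$, so their majority errs with probability $n^{-\omega(1)}$. A union bound over $u$ and $v$ completes the proof. \qed

\begin{thebibliography}{BBHLS21}
\small
\bibitem[BBHLS21]{BBHLS21} M.~Brennan, G.~Bresler, S.~Hopkins, J.~Li and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT, 2021.
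\bibitem[BHJK25]{BHJK25} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain and P.~Kothari. The quasi-polynomial low-degree conjecture is false. 2025.
\bibitem[CDGL24]{CDGL24} G.~Chen, J.~Ding, S.~Gong and Z.~Li. A computational transition for detecting correlated stochastic block models by low-degree polynomials. arXiv:2409.00966.
\bibitem[CDGL25]{CDGL25} G.~Chen, J.~Ding, S.~Gong and Z.~Li. Detecting correlation efficiently in stochastic block models: breaking Otter's threshold in the entire supercritical regime. arXiv:2503.06464.
\bibitem[CGGV25]{CGGV25} A.~Carpentier, S.~M.~Giancola, C.~Giraud and N.~Verzelen. Low-degree lower bounds via almost orthonormal bases. arXiv:2509.09353.
\bibitem[CGV25]{CGV25} A.~Carpentier, C.~Giraud and N.~Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822.
\bibitem[CMSW25]{CMSW25} B.~Chin, E.~Mossel, Y.~Sohn and A.~S.~Wein. Stochastic block models with many communities and the Kesten--Stigum bound. arXiv:2503.03047.
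\bibitem[DDL23]{DDL23} J.~Ding, H.~Du and Z.~Li. Low-degree hardness of detection for correlated \ER graphs. arXiv:2311.15931.
\bibitem[DHSS25]{DHSS25} J.~Ding, Y.~Hua, L.~Slot and D.~Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. arXiv:2502.15024.
\bibitem[GMS24]{GMS24} L.~Ganassali, L.~Massouli\'e and G.~Semerjian. Statistical limits of correlation detection in trees. arXiv:2209.13723.
\bibitem[Hop18]{Hopkins18} S.~Hopkins. \emph{Statistical inference and the sum of squares method}. PhD thesis, Cornell University, 2018.
\bibitem[HS17]{HS17} S.~Hopkins and D.~Steurer. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264.
\bibitem[Li25]{Li25} Z.~Li. Computational lower bounds for correlated random graphs via algorithmic contiguity. arXiv:2502.09832.
\bibitem[Li26]{Li26} Z.~Li. Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410.
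\bibitem[Mao26]{Mao26} S.~Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
\bibitem[MW23]{MW23} A.~Moitra and A.~S.~Wein. Precise error rates for computationally efficient testing. 2023.
\bibitem[MWXY23]{MWXY23} C.~Mao, Y.~Wu, J.~Xu and S.~H.~Yu. Random graph matching at Otter's threshold via counting chandeliers. STOC, 2023.
\bibitem[MWXY24]{MWXY24} C.~Mao, Y.~Wu, J.~Xu and S.~H.~Yu. Testing network correlation efficiently via counting trees. \emph{Ann. Statist.}, 2024.
\bibitem[Ott48]{Otter48} R.~Otter. The number of trees. \emph{Ann. of Math.}, 49:583--599, 1948.
\bibitem[OWZ14]{OWZ14} R.~O'Donnell, Y.~Wu and Y.~Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). \emph{ACM Trans. Comput. Theory}, 2014.
\bibitem[RSWY23]{RSWY23} C.~Rush, F.~Skerman, A.~S.~Wein and D.~Yang. Is it easier to count communities than find them? ITCS, 2023.
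\bibitem[SGSW26]{SGSW26} A.~Skeja, D.~Guti\'errez Espinoza, F.~Skerman and A.~S.~Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.
\bibitem[SW25]{SW25} Y.~Sohn and A.~S.~Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
\end{thebibliography}

\end{document}
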